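\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\nlog}{nlog}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Sk}{\mathbf{Skew}_n}
\newcommand{\SO}{\mathcal{SO}_n}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
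\newcommand{\cB}{\mathcal{B}}

\title{The Maximal Nearby Logarithm on the Special Orthogonal Group:\\ Domain, Radius and Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $n\ge3$, and let $A$ be a skew-symmetric $n\times n$ matrix at which the derivative of the skew-restricted exponential is invertible. Deng, Absil, Gallivan and Huang inverted the exponential on a neighborhood of $A$ contained in the spectral-norm ball of radius $\pi$, and called the inverse the nearby logarithm. The measure of the set of rotations it covers tends to zero as $A$ grows. We extend their inverse analytically to an explicit connected open set of rotations of full measure, and prove that it has no continuous extension to a larger open set. Its value is one of two explicit matrices, selected by a sign. For every unitarily invariant norm, we find the exact radius of the largest geodesic ball about $\exp(A)$ carrying a continuous logarithm through $A$. We also prove a reverse Lipschitz inequality at $A$ that holds on the whole maximal domain, in all these norms. Its constant is $34(1+\|A\|_2/\gamma)$ in every dimension, where $\gamma$ is a spectral gap comparable to the distance from $A$ to the tangent conjugate locus. The inverse derivative has norm at most $\lceil\pi/(2\gamma)\rceil\|A\|_2+2$, and the leading constant $\pi/2$ is the best dimension-free one in the spectral norm.
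\end{abstract}

\section{Introduction}

Interpolating rotations, tracking them in time, and computing geodesics under orthogonality constraints all require solutions of $\exp(X)=Q'$ that depend smoothly on $Q'$. The map in question is
\[
\exp:\Sk\to\SO,\qquad
\Sk=\{A\in\R^{n\times n}:A^\T=-A\},\quad
\SO=\{Q:Q^\T Q=I,\ \det Q=1\}.
\]
The principal logarithm inverts it around the zero matrix and is defined at almost every rotation. Its values, however, are confined to the ball $\|X\|_2<\pi$, so it cannot follow a motion that leaves this ball.

Deng, Absil, Gallivan and Huang \cite{DAGH} constructed an inverse around other base points. They identified the tangent conjugate locus $\fS$, where the derivative of $\exp$ is singular. Their main theorem \cite[Theorem~4.11]{DAGH} states that, if $A\notin\fS$ and $\cS_e$ is the component of $\Sk\setminus\fS$ containing $A$, then $\exp$ is a diffeomorphism from
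\begin{equation}\label{eq:MA}
\mathcal M_A=\cS_e\cap\cB_\pi(A),\qquad \cB_r(A)=\{X\in\Sk:\|X-A\|_2<r\},
\end{equation}
onto its image. The inverse is their \emph{nearby logarithm}.

That theorem does not give a test for membership in $\exp(\mathcal M_A)$, the size of a ball of rotations on which the inverse exists, or a bound on its sensitivity. The image can also be small: its Haar measure is $O(\|A\|_2^{-2})$ for fixed $n$ (Section~\ref{sec:max}). This paper extends the nearby logarithm to a maximal domain and settles these three questions for the extension.

\subsection{Related Work}

Logarithms of nearby matrices were studied by Dieci et al.\ \cite{Dieci}. Dolcetti and Pertici \cite{DP} describe the skew-symmetric logarithms of a fixed rotation. Stacey \cite{Stacey} notes that a rotation has a logarithm with invertible derivative exactly when its eigenvalue $-1$ has multiplicity at most two. Injectivity domains about the origin, for invariant norms on compact Lie algebras, are discussed by Larotonda and Miglioli \cite{LM}.

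A later preprint by the authors of \cite{DAGH}, cited here from recollection of its abstract and not consulted \cite{DAGH2}, organizes $\Sk\setminus\fS$ into diffeomorphic regions by aligning Schur decompositions. It shows that a rotation has at most two preimages in the component of the origin. No novelty is claimed for that count. Our description of the components (Proposition~\ref{prop:components}) is likewise a short deduction from the classical theory of alcoves \cite{Bourbaki,BtD}.

On the quantitative side, Szarek \cite[Lemma~4]{Szarek} gave reverse Lipschitz estimates in unitarily invariant norms on the balls $\|X\|_2\le r<\pi$, with explicit constants for $r<2\pi/3$. We borrow his reduction to a commutator estimate between conjugate matrices. We also use the projection onto the commutant from Bhatia's path method for spectral variation \cite[\S\S13--14]{BhatiaP}. Writing an inverse operator as an average of conjugations is the method of Bhatia, Davis and McIntosh \cite{BDM} for Sylvester equations. There the constant $\pi/2$ comes from an extremal function of Sz.-Nagy \cite{Nagy}, and McEachin \cite{McE} proved it sharp. Section~\ref{sec:derivative} uses a periodic version of that function. Finally, resolving the sign of a square root of a determinant by a Pfaffian is familiar from fermionic overlaps \cite{Robledo}.

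\subsection{Contributions}

Let $n\ge3$, $A\in\Sk\setminus\fS$ and $Q=e^A$. Let $\|\cdot\|$ be any unitarily invariant norm, and let $\gamma=\gamma(A)>0$ be the gap defined in \eqref{eq:gap}. For even $n$, this gap is the spectral-norm distance from $A$ to $\fS$; for odd $n$ it is within a factor two of that distance.
\begin{enumerate}
\item \emph{Maximal domain} (Theorem~\ref{thm:max}). There is an explicit open set $\cD_A\supseteq\mathcal M_A$ that $\exp$ maps diffeomorphically onto a connected open set of full measure in $\SO$. The exponential is injective on no larger open set. The inverse has a closed form (Proposition~\ref{prop:formula}).
\item \emph{Exact radius} (Theorem~\ref{thm:radius}). A continuous logarithm sending $Q$ to $A$ exists on $\{Qe^Y:\|Y\|<r\}$ if and only if $r\le\min\{\pi c_1,\dist(A,\fS)\}$. Here $c_1$ is the norm of a matrix with singular values $1,1,0,\dots,0$, and the distance, measured in $\|\cdot\|$, is given explicitly.
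\item \emph{Conditioning} (Theorems~\ref{thm:inverse} and~\ref{thm:global}). The inverse derivative at $A$ has norm at most $\lceil\pi/(2\gamma)\rceil\|A\|_2+2$. Moreover, for every $X\in\cD_A$,
\[
\|e^X-e^A\|\le\|X-A\|\le34\,(1+\|A\|_2/\gamma)\,\|e^X-e^A\|.
\]
Among dimension-free bounds in the spectral norm, the leading constant $\pi/2$ in the first estimate and the order $\|A\|_2/\gamma$ in the second are optimal. The constants $2$ and $34$ are not claimed to be optimal.
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and states the classical facts used. Section~\ref{sec:derivative} bounds the inverse derivative. Section~\ref{sec:nearby} constructs the maximal nearby logarithm, and Section~\ref{sec:radius} determines its radius and stability.

\section{Preliminaries and Notation}\label{sec:prelim}

Throughout, $n\ge3$, $m=\lfloor n/2\rfloor$ and $d=\dim\SO$. The symbol $\log$ denotes the principal logarithm.

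\subsection{Angles and Norms}

Put $J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. For $\theta\in\R^m$, let $\Xi(\theta)=\diag(\theta_1J,\dots,\theta_mJ)$, followed by a $1\times1$ zero block if $n$ is odd. Every $A\in\Sk$ has a Schur decomposition $A=R\,\Xi(\theta)R^\T$ with $R\in\SO$, and $\theta$ is a vector of \emph{angles} of $A$. The set $\mathcal R$ of \emph{positive roots} consists of the linear forms $\theta_i\pm\theta_j$ for $i<j$, together with the forms $\theta_i$ if $n$ is odd.

We write $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|$ for an arbitrary unitarily invariant norm. Set $c_1=\|\Xi(e_1)\|$ and, for $n\ge4$, $c_2=\|\Xi(e_1+e_2)\|$. These norms are monotone in the singular values, so
\begin{equation}\label{eq:c1}
c_1\|Y\|_2\le\|Y\|\quad(Y\in\Sk),\qquad \|M\|\le c_1\|M\|_2\quad(\operatorname{rank}M\le2).
\end{equation}
We use Mirsky's inequality $\|\diag(s(A)-s(B))\|\le\|A-B\|$, where $s(\cdot)$ lists the singular values in decreasing order \cite{BhatiaM}.

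\subsection{The Derivative and the Tangent Conjugate Locus}

With $\ad_AX=AX-XA$, the derivative of the exponential is
\[
\mathrm D\exp(A)[X]=e^A\cL_AX,\qquad \cL_A=\int_0^1e^{-s\ad_A}\,ds .
\]
Each $e^{s\ad_A}$ is an orthogonal conjugation. Hence $\cL_A$ is a contraction, and
\begin{equation}\label{eq:contraction}
\|e^X-e^{X'}\|\le\|X-X'\|\qquad(X,X'\in\Sk).
\end{equation}

Let $H_A=\ad_A/(2\imath)$, which is self-adjoint for the Frobenius inner product. On the complexification of $\Sk$, its eigenvalues are $0$ and $\pm\alpha(\theta)/2$ for $\alpha\in\mathcal R$. On the space of all matrices there are in addition the eigenvalues $\pm\theta_i$. In a Schur basis of $A$, these belong to the traceless symmetric part of the $i$th diagonal $2\times2$ block. With $\sinc u=\sin u/u$, we have
\begin{equation}\label{eq:sinc}
\cL_A=e^{-\ad_A/2}\sinc(H_A).
\end{equation}
Thus $\cL_A$ is invertible on $\Sk$ exactly when the \emph{gap}
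\begin{equation}\label{eq:gap}
\gamma(A)=\tfrac12\min\{|\alpha(\theta)-2\pi l|:\alpha\in\mathcal R,\ l\in\Z\setminus\{0\}\}
\end{equation}
is positive; this is \cite[Theorem~3.8]{DAGH}. We write $\fS=\{A:\gamma(A)=0\}$ and $\cS=\Sk\setminus\fS$. The gap is at most $\pi$ and is invariant under orthogonal conjugation. By Mirsky's inequality it is $1$-Lipschitz for $\|\cdot\|_2$. On $\Sk$,
\begin{equation}\label{eq:kernel}
\ker(e^{\ad_A}-\mathrm{id})\supseteq\ker\ad_A,\quad\text{with equality if and only if }A\in\cS .
\end{equation}

A \emph{continuous logarithm} on $\mathcal V\subseteq\SO$ is a continuous map $s:\mathcal V\to\Sk$ with $\exp\circ s=\mathrm{id}$.

\begin{lemma}\label{lem:section}
An open set on which $\exp$ is injective is contained in $\cS$. In particular, a continuous logarithm on an open set has an open image contained in $\cS$.
\end{lemma}
\begin{proof}
Let $B\in\fS$. By \eqref{eq:kernel}, some $K\in\Sk$ commutes with $e^B$ but not with $B$. The curve $e^{tK}Be^{-tK}$ has nonzero velocity at $t=0$ and constant exponential. So $\exp$ is injective on no neighborhood of $B$. A continuous logarithm on an open set is injective, so its image is open by invariance of domain, and $\exp$ is injective on that image.
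\end{proof}

\subsection{The Spin Group}

Let $G=\mathrm{Spin}(n)$, with double covering $\varpi:G\to\SO$ and exponential $E:\Sk\to G$. Thus $\varpi\circ E=\exp$, and the fibers of $\varpi$ are the pairs $\pm g$. Define
\[
\Lambda=\{k\in\Z^m:k_1+\dots+k_m\text{ is even}\},\qquad
\Delta=\{\phi\in\R^m:0\le\alpha(\phi)\le2\pi\text{ for all }\alpha\in\mathcal R\}.
\]
The group $G$ is compact and simply connected, $\Lambda$ is its coroot lattice, and $\Delta$ is its closed fundamental alcove. We use the following standard facts; see \cite[Chapter~IX, \S5]{Bourbaki} and \cite[Chapters~I and~V]{BtD}.
\begin{enumerate}[(S1)]
\item For $k\in\Z^m$, $E(\Xi(\theta+2\pi k))=(-1)^{k_1+\dots+k_m}E(\Xi(\theta))$.
\item Every $X\in\Sk$ equals $R\,\Xi(\phi+2\pi k)R^\T$ for some $R\in\SO$, $\phi\in\Delta$ and $k\in\Lambda$. Every $g\in G$ is conjugate to $E(\Xi(\phi))$ for exactly one $\phi=\phi(g)\in\Delta$.
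\item The centralizer of every element of $G$ is connected.
\item The set $\{g:\phi(g)\in\partial\Delta\}$ is a finite union of smooth images of compact manifolds of dimension at most $d-3$.
\end{enumerate}

Let $\chi(g)$ be the scalar part of $g$ in the Clifford algebra. It is a real-analytic class function, and
\begin{equation}\label{eq:chi}
\chi(E(\Xi(\theta)))=\prod_{i=1}^m\cos\frac{\theta_i}2,\qquad
\chi(-g)=-\chi(g),\qquad
\chi(g)^2=\det\frac{I+\varpi(g)}2 .
\end{equation}
For $A,X\in\Sk$, put $\omega(A,X)=\chi(E(A)^{-1}E(X))$. Equivalently, $\omega$ is the real-analytic function determined by
\begin{equation}\label{eq:omega}
\omega(A,X)^2=\det\frac{e^A+e^X}2,\qquad\omega(A,A)=1 .
\end{equation}

\section{A Dimension-Free Bound on the Inverse Derivative}\label{sec:derivative}

By \eqref{eq:sinc}, bounding $\cL_A^{-1}$ amounts to bounding the function $u/\sin u$ of $H_A$. In the Frobenius norm it suffices to inspect the eigenvalues. For other norms, we modify the function near its poles so that it can be built from conjugations.

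\subsection{An Extremal Function}

Fix an integer $N\ge1$ and put $\beta=\pi/(2N)$. Define $h$ on $[-\pi/2,\pi/2]$, and $q$ on $\R$, by
\[
h(u)=\begin{cases}1/\sin u-N\cot(Nu)&|u|<\beta,\\ 1/\sin u&|u|\ge\beta,\end{cases}
\qquad
q(v)=\begin{cases}v\cot v&|v|<\pi/2,\\0&|v|\ge\pi/2,\end{cases}
\]
with $h(0)=0$ and $q(0)=1$. Extend $h$ to $\R$ by $h(u+\pi)=-h(u)$. The function $\tau(u)=u\,h(u)+q(Nu)$ then satisfies
\begin{equation}\label{eq:tau}
\tau(u)\sinc u=1\qquad\text{whenever }|u-\pi l|\ge\beta\text{ for all }l\in\Z\setminus\{0\}.
\end{equation}
Let $u_a=(2a+1)\beta$ for $0\le a<N$. The identity $\sum_{b=0}^{N-1}\cot(x+b\pi/N)=N\cot(Nx)$ and its derivative give
\begin{equation}\label{eq:cot}
\sum_{b=0}^{N-1}\cot(u_a+b\pi/N)=0,\qquad\sum_{b=0}^{N-1}\frac1{\sin^2(u_a+b\pi/N)}=N^2 .
\end{equation}

\begin{lemma}\label{lem:fourier}
One has $h(u)=\sum_{j\ge1\text{ odd}}b_j\sin(ju)$ with $\sum_j|b_j|=N$. Also $q(v)=\int_\R\hat q(t)e^{\imath tv}dt$ with $\hat q$ real and $\int|\hat q|\le\sqrt\pi$.
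\end{lemma}
\begin{proof}
The function $h$ is odd, $\pi$-antiperiodic, continuous and piecewise $C^1$. It therefore has an absolutely convergent sine series with odd frequencies. Since $\int_0^{\pi/2}\sin(ju)/\sin u\,du=\pi/2$ for odd $j$,
\[
b_j=\frac4\pi\Big(\frac\pi2-\int_0^{\pi/2}\cot v\,\sin(sv)\,dv\Big),\qquad s=j/N .
\]
Integrate $e^{\imath sv}\cot v$ around the half-strip $0<\operatorname{Re}v<\pi/2$, $\operatorname{Im}v>0$, indented at $0$. The left side contributes a real number, and the indentation contributes $-\imath\pi/2$ in the limit. Taking imaginary parts gives
\[
b_j=\frac4\pi\sin(j\beta)\int_0^\infty e^{-sy}\tanh y\,dy .
\]
So $b_j$ has the sign of $\sin(j\beta)$, which is nonzero for odd $j$.

For odd $j$, put $\sigma_j=N^{-1}\sum_a\sin(ju_a)/\sin u_a$. Then $\sigma_1=1$ and
\[
\sigma_{j+2}-\sigma_j=\frac2N\sum_a\cos((j+1)u_a).
\]
This difference equals $2(-1)^r$ if $j+1=2Nr$ for an integer $r$, and is zero otherwise. Hence $\sigma_j=\sgn\sin(j\beta)$. Since $h(u_a)=1/\sin u_a$, equation \eqref{eq:cot} yields
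\[
\sum_j|b_j|=\sum_jb_j\sigma_j=\frac1N\sum_a\frac{h(u_a)}{\sin u_a}=N .
\]

The function $q$ is even and Lipschitz, with values in $[0,1]$, and it is concave on $[-\pi/2,\pi/2]$. Thus $|q'|\le\pi/2$ and $\int|q'|=2$. It follows that $\int q^2\le\pi$ and $\int(q')^2\le\pi$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
\[
\Big(\int|\hat q|\Big)^2\le\pi\int(1+t^2)|\hat q(t)|^2dt=\frac12\int\big(q^2+(q')^2\big)\le\pi .\qedhere
\]
\end{proof}

\subsection{The Bound and Its Sharpness}

\begin{proposition}\label{prop:multiplier}
For all $A\in\Sk$ and $M\in\R^{n\times n}$, one has $\|\tau(H_A)M\|\le(N\|A\|_2+2)\|M\|$.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:fourier} gives
\[
\tau(H_A)=-\frac14\sum_jb_j\ad_A\big(e^{j\ad_A/2}-e^{-j\ad_A/2}\big)+\int\hat q(t)\,e^{tN\ad_A/2}dt .
\]
The exponentials are isometries, and $\|\ad_AM\|\le2\|A\|_2\|M\|$.
\end{proof}

\begin{theorem}\label{thm:inverse}
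For $A\in\cS$, $Y\in\Sk$ and every unitarily invariant norm,
\begin{equation}\label{eq:inverse}
\|\cL_A^{-1}Y\|\le\Big(\Big\lceil\frac\pi{2\gamma(A)}\Big\rceil\|A\|_2+2\Big)\|Y\| .
\end{equation}
Conversely, for each $N\ge1$ and $n=4N$, there are matrices $A$ of arbitrarily large norm with $\gamma(A)=\pi/(2N)$, and matrices $Y$ with $\|Y\|_2=1$, such that
\[
\|\cL_A^{-1}Y\|_2\ge N(\|A\|_2-2\pi).
\]
\end{theorem}
\begin{proof}
Take $N=\lceil\pi/(2\gamma(A))\rceil$, so that $\beta\le\gamma(A)$. Every eigenvalue of $H_A$ on skew-symmetric matrices satisfies the condition in \eqref{eq:tau}. Hence $\cL_A^{-1}=e^{\ad_A/2}\tau(H_A)$, and Proposition~\ref{prop:multiplier} gives \eqref{eq:inverse}.

For the converse, fix integers $N,L\ge1$. Put $\theta_a=2\pi L+(4a+1)\beta$ for $0\le a<N$, and set
\[
A=\diag(\theta_0,\dots,\theta_{N-1})\otimes I_2\otimes J .
\]
Each $\theta_a$ occurs twice as an angle of $A$. The sums $\theta_a+\theta_b$ are odd multiples of $2\beta$, whereas $2\pi=4N\beta$. The differences have modulus at most $2\pi-4\beta$. So $\gamma(A)=\beta$, the minimum being attained at the sum $2\theta_0$. Also $2\pi L<\|A\|_2<2\pi(L+1)$.

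Put $u_{ab}=(\theta_a+\theta_b)/2=2\pi L+u_a+b\pi/N$ and $Z_{ab}=1/(N\sin u_{ab})$. The matrix $Z$ is symmetric. It is orthogonal by \eqref{eq:cot} and the identity $\cot x-\cot y=\sin(y-x)/(\sin x\sin y)$. With $\Sigma=\diag(1,-1)$, the matrix $Y=Z\otimes J\otimes\Sigma$ is therefore skew-symmetric, and $\|Y\|_2=1$.

Since $\Sigma$ anticommutes with $J$, the operator $H_A^2$ multiplies $e_ae_b^\T\otimes J\otimes\Sigma$ by $u_{ab}^2$. The function $u/\sin u$ is even, so
\[
e^{-\ad_A/2}\cL_A^{-1}Y=W\otimes J\otimes\Sigma,\qquad W_{ab}=\frac{u_{ab}}{N\sin^2u_{ab}} .
\]
By \eqref{eq:cot}, every row sum of $W$ is at least $2\pi LN$. Hence $\|\cL_A^{-1}Y\|_2=\|W\|_2\ge2\pi LN$.
\end{proof}

\section{Nearby Matrix Logarithm: The Maximal Branch}\label{sec:nearby}

The construction has two steps. On each component of $\cS$, the spin exponential $E$ is injective and misses only a set of codimension at least three. The sign of $\omega$ then selects one point from almost every fiber of $\varpi$.

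\subsection{Components of the Regular Set}

For $k\in\Lambda$, let $\Delta_k$ be the set of $\phi\in\Delta$ such that, for each $\alpha\in\mathcal R$,
\[
\alpha(\phi)>0\ \text{ if }\alpha(k)\ne0,\qquad\alpha(\phi)<2\pi\ \text{ if }\alpha(k)\ne-1 .
\]
This convex set contains the interior of $\Delta$. By \eqref{eq:gap}, it consists of exactly those $\phi\in\Delta$ with $\Xi(\phi+2\pi k)\in\cS$. Put
\[
\cS_k=\{R\,\Xi(\phi+2\pi k)R^\T:R\in\SO,\ \phi\in\Delta_k\},\qquad
G_k=\{g\in G:\phi(g)\in\Delta_k\}.
\]

\begin{lemma}\label{lem:rigid}
Let $X\in\cS$ and $X'=PXP^\T$ with $P\in\SO$. If $E(X')=E(X)$, then $X'=X$.
\end{lemma}
\begin{proof}
A lift of $P$ to $G$ centralizes $E(X)$. The centralizer is connected by (S3), and its Lie algebra is $\ker\ad_X$ by \eqref{eq:kernel}. It therefore fixes $X$.
\end{proof}

\begin{proposition}\label{prop:components}
The sets $\cS_k$, $k\in\Lambda$, are distinct and are the connected components of $\cS$. The map $E:\cS_k\to G_k$ is a real-analytic diffeomorphism onto an open subset of $G$.
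\end{proposition}
\begin{proof}
By (S2), the sets $\cS_k$ cover $\cS$, and by (S1) and (S2), $E(\cS_k)=G_k$. Suppose that
\[
X=R\,\Xi(\phi+2\pi k)R^\T\in\cS_k,\qquad X'=R'\,\Xi(\phi'+2\pi k')R'^\T\in\cS_{k'},\qquad E(X)=E(X').
\]
Then $\phi=\phi'$ by (S2). If $k=k'$, Lemma~\ref{lem:rigid} gives $X=X'$, so $E$ is injective on $\cS_k$. If instead we assume $X=X'$, then $\Xi(\phi+2\pi k)$ and $\Xi(\phi+2\pi k')$ are conjugate under $\SO$ and have the same image under $E$. The lemma then gives $k=k'$, so the sets $\cS_k$ are disjoint.

Each $\cS_k$ is nonempty and connected. It is the intersection of $\cS$ with the compact set
\[
\mathcal K_k=\{R\,\Xi(\phi+2\pi k)R^\T:R\in\SO,\ \phi\in\Delta\},
\]
and the family $(\mathcal K_k)$ is locally finite. Hence each $\cS_k$ is closed and open in $\cS$. Finally, $E$ is a local analytic diffeomorphism on $\cS$.
\end{proof}

\subsection{The Maximal Diffeomorphism}\label{sec:max}

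For $A\in\cS_k$ and $Q=e^A$, define
\begin{equation}\label{eq:domains}
\begin{aligned}
\cD_A&=\{X\in\cS_k:\omega(A,X)>0\},\\
\Omega_A&=\{Qe^Y:Y\in\cB_\pi(0),\ \phi(E(A)E(Y))\in\Delta_k\}.
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:max}
For every $A\in\cS$, the following statements hold.
\begin{enumerate}[(i)]
\item The map $\exp:\cD_A\to\Omega_A$ is a real-analytic diffeomorphism. The set $\Omega_A$ is open and connected, and has full Haar measure in $\SO$.
\item $\mathcal M_A\subseteq\cD_A$, and $\cD_0=\cB_\pi(0)$.
\item If $\exp$ is injective on an open set $\mathcal U\supseteq\cD_A$, then $\mathcal U=\cD_A$. Consequently, the inverse of the map in (i) does not extend to a continuous logarithm on any open set strictly containing $\Omega_A$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $G^+=\{g:\chi(g)>0\}$. By \eqref{eq:chi}, a rotation with eigenvalue $-1$ has no lift in $G^+$, and any other rotation has exactly one. Also $E(\cB_\pi(0))\subseteq G^+$. Since $\exp$ maps $\cB_\pi(0)$ diffeomorphically onto the rotations without eigenvalue $-1$, it follows that $G^+=E(\cB_\pi(0))$ and that $\varpi$ is injective on $G^+$.

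By Proposition~\ref{prop:components}, $E$ maps $\cD_A$ diffeomorphically onto $G_k\cap E(A)G^+$. The covering $\varpi$ maps this open set diffeomorphically onto $\Omega_A$. In particular,
\begin{equation}\label{eq:lift}
E(X)=E(A)E(Y)\qquad\text{for }X\in\cD_A\text{ and }Y=\log(Q^\T e^X).
\end{equation}
By (S4), the relatively closed set
\begin{equation}\label{eq:T}
\mathcal T=\{Y\in\cB_\pi(0):E(A)E(Y)\notin G_k\}
\end{equation}
has Hausdorff dimension at most $d-3$. It is therefore a null set and does not disconnect $\cB_\pi(0)$. Now $\Omega_A=Q\exp(\cB_\pi(0)\setminus\mathcal T)$, and the rotations with eigenvalue $-1$ form a null set. This proves (i).

(ii) Let $X\in\mathcal M_A$ and $X_t=A+t(X-A)$ for $0\le t\le1$. If $\omega(A,X_t)=0$, then \eqref{eq:omega} gives a real unit vector $v$ with $e^{X_t}v=-e^Av$. The curve $s\mapsto e^{X_s}v$, $0\le s\le t$, would join antipodal points of the unit sphere. Its length is at most $\|X-A\|_2<\pi$ by \eqref{eq:contraction}, which is impossible. So $\omega(A,X_t)$ never vanishes, and $\omega(A,X)>0$.

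For $A=0$ this gives $\cB_\pi(0)=\mathcal M_0\subseteq\cD_0$. Equality follows from (i), because $\Omega_0\subseteq\exp(\cB_\pi(0))$.

(iii) By Lemma~\ref{lem:section}, $\mathcal U\subseteq\cS$, so $\exp$ and $E$ are open maps on $\mathcal U$. The image of $\mathcal U\setminus\overline{\cD_A}$ under $\exp$ is open and misses the dense set $\Omega_A$, so it is empty. Thus
\[
\mathcal U\subseteq\overline{\cD_A}\cap\cS\subseteq\{X\in\cS_k:\omega(A,X)\ge0\}.
\]
Hence $\chi\ge0$ on the open set $E(A)^{-1}E(\mathcal U)$. The product in \eqref{eq:chi} shows that $\chi$ takes negative values arbitrarily near each of its zeros. So $\chi>0$ on this open set, and $\mathcal U=\cD_A$. For the last assertion, apply this to the image of an extension, which is open by Lemma~\ref{lem:section}.
\end{proof}

\begin{definition}
The \emph{maximal nearby logarithm} around $A\in\cS$ is the inverse $\nlog_A:\Omega_A\to\cD_A$ of the diffeomorphism in Theorem~\ref{thm:max}.
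\end{definition}

By part (ii), it extends the nearby logarithm of \cite{DAGH}, and it is the principal logarithm when $A=0$. To compare the two domains, note that some root has modulus at least $\|X\|_2$ at the angles of $X$. Therefore
\[
|\det\cL_X|=\prod_{\alpha\in\mathcal R}\sinc^2\frac{\alpha(\theta)}2\le\frac4{\|X\|_2^2}.
\]
For $\|A\|_2>\pi$, the normalized Haar measure of $\exp(\mathcal M_A)$ is thus at most $C_n(\|A\|_2-\pi)^{-2}$, with $C_n$ depending only on $n$. The measure of $\Omega_A$ is always $1$.

\subsection{A Closed Form}

For $k\in\Z^m$, obtain $k^*$ by replacing $k_1$ with $-1-k_1$ and, if $n$ is even, $k_m$ with $-k_m$. This involution changes the parity of the coordinate sum.

Every rotation has a Schur decomposition $Q'=R\exp(\Xi(\psi))R^\T$ with $R\in\SO$ and $\psi\in\Delta$. It is found by reducing the angles to $[-\pi,\pi]$, and then sorting them and adjusting their signs.

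\begin{proposition}\label{prop:formula}
Let $A\in\cS_k$ and write $Q'\in\SO$ as above. Put
\[
X^+=R\,\Xi(\psi+2\pi k)R^\T,\qquad X^-=R\,\Xi(\psi+2\pi k^*)R^\T .
\]
The logarithms of $Q'$ in $\cS_k$ are exactly those of $X^+$ and $X^-$ that lie outside $\fS$. Let $\epsilon$ be the sign of $\omega(A,X^+)$. Then $Q'\in\Omega_A$ if and only if $\epsilon\ne0$ and $X^\epsilon\notin\fS$. In that case $\nlog_A(Q')=X^\epsilon$.
\end{proposition}
\begin{proof}
Obtain $\psi'$ from $\psi$ by replacing $\psi_1$ with $2\pi-\psi_1$ and, if $n$ is even, $\psi_m$ with $-\psi_m$. Each positive root takes at $\psi'$ a value of the form $\alpha(\psi)$ or $2\pi-\alpha(\psi)$ with $\alpha\in\mathcal R$. So $\psi'\in\Delta$. With $P=\diag(-1,1,\dots,1,-1)\in\SO$,
\[
\Xi(\psi+2\pi k^*)=P\,\Xi(\psi'+2\pi k)P^\T .
\]
Thus both $X^\pm$ lie in $\mathcal K_k$, and each lies in $\cS_k$ exactly when it is outside $\fS$.

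By (S1), $E(X^-)=-E(X^+)$, so these are the two lifts of $Q'$. If $X\in\cS_k$ and $e^X=Q'$, then $E(X)=E(X^\delta)$ for one sign $\delta$. This gives $\phi(E(X^\delta))\in\Delta_k$, so $X^\delta\in\cS_k$, and $X=X^\delta$ by Proposition~\ref{prop:components}. The remaining claims follow from $\omega(A,X^-)=-\omega(A,X^+)$.
\end{proof}

\begin{corollary}
Almost every rotation has exactly two logarithms in each component $\cS_k$. Two distinct matrices in $\cS_k$ with the same exponential are at spectral distance exactly $2\pi\|k-k^*\|_\infty$. Hence, for $A\in\cS_k$, the exponential is a diffeomorphism from $\cS_k\cap\cB_r(A)$ onto its image for $r=\pi\|k-k^*\|_\infty\ge\pi$.
\end{corollary}
\begin{proof}
By (S4), almost every rotation has both lifts in $G_k$. The rest follows from $X^+-X^-=2\pi R\,\Xi(k-k^*)R^\T$ and the triangle inequality.
\end{proof}

The label $k$ is also read from a Schur decomposition. Write $A=R\,\Xi(\psi+2\pi j)R^\T$ with $R\in\SO$, $\psi\in\Delta$ and $j\in\Z^m$. By the proof of Proposition~\ref{prop:formula}, $k$ is whichever of $j$ and $j^*$ lies in $\Lambda$. The function $\omega$ can be evaluated without Clifford algebras, as follows.

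\begin{proposition}
Let $A,X\in\Sk$ have angles $\theta,\xi$. Put $C_A=\cosh(A/2)$, $C_X=\cosh(X/2)$ and
\[
M(A,X)=\begin{bmatrix}\frac12\sinh A&-C_AC_X\\ C_XC_A&-\frac12\sinh X\end{bmatrix}.
\]
Then
\[
\omega(A,X)\prod_{i=1}^m\cos\frac{\theta_i}2\cos\frac{\xi_i}2=\frac{\Pf M(A,X)}{\Pf M(0,0)} .
\]
\end{proposition}
\begin{proof}
Suppose first that $C_A$ and $C_X$ are invertible, and put $T_A=\tanh(A/2)$ and $T_X=\tanh(X/2)$. Factoring $\diag(C_A,C_X)$ out of both sides of $M$ gives
\[
\det M=(\det C_A\det C_X)^2\det(I-T_AT_X).
\]
Moreover, $C_A(I-T_AT_X)C_X=\frac12e^{-A/2}(e^A+e^X)e^{-X/2}$ and $\det C_A=\chi(E(A))^2$. By \eqref{eq:omega} and continuity, the two sides of the claimed identity have equal squares everywhere. Both are real analytic on $\Sk\times\Sk$, and both equal $1$ at the origin. They are therefore equal.
\end{proof}

This determines $\omega$ directly when no angle is an odd multiple of $\pi$, and by continuity otherwise.

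For example, let $n=3$ and identify skew-symmetric matrices with rotation vectors. The components of $\cS$ are the ball $|x|<2\pi$ and the shells $2\pi j<|x|<2\pi(j+1)$ for $j\ge1$. If $A$ corresponds to $a$, then $\cD_A$ is the part of the component of $a$ where
\[
\cos\frac{|a|}2\cos\frac{|x|}2+\sin\frac{|a|}2\sin\frac{|x|}2\cos\angle(a,x)>0 .
\]

\section{Radius and Stability of the Maximal Branch}\label{sec:radius}

In this section $A\in\cS_k$ and $Q=e^A$. The distance $\dist(\cdot,\fS)$ is measured in the chosen norm $\|\cdot\|$.

\subsection{Invariant Functions Along Paths}

Call $f:\Sk\to\R$ \emph{admissible} if it is invariant under conjugation by $\SO$ and $1$-Lipschitz for $\|\cdot\|$. The norm and the function $\dist(\cdot,\fS)$ are examples. The exponential can shorten a path considerably, but the shortened length still controls every admissible function.

\begin{lemma}\label{lem:path}
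For admissible $f$ and a $C^1$ path $X(t)$ in $\Sk$,
\[
|f(X(b))-f(X(a))|\le\int_a^b\|\cL_{X(t)}\dot X(t)\|\,dt .
\]
\end{lemma}
\begin{proof}
Fix $t$ and write $X=X(t)$. The orthogonal projection onto $\ker\ad_X$ is
\[
\Pi=\lim_{T\to\infty}\frac1T\int_0^Te^{s\ad_X}ds .
\]
It is a contraction for $\|\cdot\|$, and $\Pi\cL_X=\Pi$. Write $\dot X=V+[K,X]$ with $V=\Pi\dot X$ and $K\in\Sk$. Then $\|V\|\le\|\cL_X\dot X\|$, and
\[
X(t+\varepsilon)=e^{\varepsilon K}(X+\varepsilon V)e^{-\varepsilon K}+o(\varepsilon).
\]
Hence $|f(X(t+\varepsilon))-f(X)|\le|\varepsilon|\,\|V\|+o(\varepsilon)$. Since $f\circ X$ is Lipschitz, integration gives the claim.
\end{proof}

\begin{proposition}\label{prop:geodesic}
\begin{enumerate}[(i)]
\item If $Y\in\Sk$ and $\|Y\|<\min\{\pi c_1,\dist(A,\fS)\}$, then $Qe^{tY}\in\Omega_A$ for all $t\in[0,1]$.
\item For every admissible $f$ and every $X\in\cD_A$, one has $|f(X)-f(A)|\le\|\log(Q^\T e^X)\|$.
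\end{enumerate}
\end{proposition}
\begin{proof}
As long as $Qe^{tY}$ stays in $\Omega_A$, the path $X(t)=\nlog_A(Qe^{tY})$ satisfies $\cL_{X(t)}\dot X(t)=Y$. Lemma~\ref{lem:path} then gives
\begin{equation}\label{eq:along}
|f(X(t))-f(A)|\le t\|Y\| .
\end{equation}

(i) By \eqref{eq:c1}, $\|Y\|_2<\pi$. Suppose the path first leaves $\Omega_A$ at time $T\le1$. Apply \eqref{eq:along} to the norm and to $\dist(\cdot,\fS)$. It shows that $X(t)$, $t<T$, stays in a compact subset of $\cS$. A cluster point $X_*$ as $t\to T$ lies in $\cS_k$, and $E(X_*)=E(A)E(TY)$ by \eqref{eq:lift}. So $Qe^{TY}\in\Omega_A$, a contradiction.

(ii) The rays from $0$ through the set $\mathcal T$ of \eqref{eq:T} cover a set of Hausdorff dimension at most $d-2$. For almost every $Y\in\cB_\pi(0)$, the path $Qe^{tY}$, $0\le t\le1$, therefore stays in $\Omega_A$. Thus \eqref{eq:along} proves the claim on a dense subset of $\cD_A$, and continuity completes the proof.
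\end{proof}

\subsection{The Exact Radius}

The next formula extends \cite[Proposition~4.6]{DAGH} from the spectral norm to all unitarily invariant norms.

\begin{lemma}\label{lem:distance}
If $A$ has angles $\theta$, then $\dist(A,\fS)$ is the least of the numbers
\[
\frac{c_2}2|\theta_i\pm\theta_j-2\pi l|\quad(i<j),\qquad c_1|\theta_i-2\pi l|\quad(\text{only for odd }n),
\]
over $l\in\Z\setminus\{0\}$. It is attained at a matrix that commutes with $A$.
\end{lemma}
\begin{proof}
The norm $\nu(x)=\|\Xi(x)\|$ on $\R^m$ is invariant under signed permutations. After an orthogonal change of basis, assume that $A=\Xi(\theta)$ with $\theta$ nonnegative and decreasing. If $B\in\fS$ has angles $\sigma$ arranged in the same way, Mirsky's inequality gives $\|A-B\|\ge\nu(\theta-\sigma)$. So $\dist(A,\fS)$ is the $\nu$-distance from $\theta$ to the locally finite family of hyperplanes $\alpha=2\pi l$, $l\ne0$. It is attained at a matrix $\Xi(\sigma)$.

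Let $\theta+v$ lie on one of these hyperplanes, and let $s_\alpha$ be the orthogonal reflection in $\ker\alpha$. This reflection is a signed permutation. Replacing $v$ with $(v-s_\alpha v)/2$ preserves $\alpha(v)$ and does not increase $\nu(v)$. The new vector is a multiple of $e_i\pm e_j$ or of $e_i$, which gives the formula.
\end{proof}

In the spectral norm $c_1=c_2=1$. The distance is then $\gamma(A)$ for even $n$, and lies in $[\gamma(A),2\gamma(A)]$ for odd $n$.

\begin{theorem}\label{thm:radius}
Let $A\in\cS$ and $r>0$. For every unitarily invariant norm, the following are equivalent.
\begin{enumerate}[(a)]
\item $r\le\min\{\pi c_1,\dist(A,\fS)\}$.
\item The exponential is injective on $\mathcal U_r=\{X\in\Sk:\|X-A\|<r\}$.
\item The geodesic ball $\mathcal V_r=\{Qe^Y:Y\in\Sk,\ \|Y\|<r\}$ carries a continuous logarithm $s$ with $s(Q)=A$.
\end{enumerate}
When they hold, $\mathcal U_r\subseteq\cD_A$ and $\mathcal V_r\subseteq\Omega_A$.
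\end{theorem}
\begin{proof}
Assume (a). The connected set $\mathcal U_r$ avoids $\fS$ and lies in $\cB_\pi(A)$ by \eqref{eq:c1}. So $\mathcal U_r\subseteq\mathcal M_A\subseteq\cD_A$. Proposition~\ref{prop:geodesic}(i) gives $\mathcal V_r\subseteq\Omega_A$. This proves (b), (c) and the last assertion.

Assume (b). Lemma~\ref{lem:section} gives $r\le\dist(A,\fS)$. If $A=R\,\Xi(\theta)R^\T$, the two matrices $A\pm\pi R\,\Xi(e_1)R^\T$ have the same exponential. Hence $r\le\pi c_1$.

Assume (c). If $r>\pi c_1$, then $\mathcal V_r$ contains the loop $Q\exp(t\,\Xi(e_1))$, $-\pi\le t\le\pi$. This loop is not contractible in $\SO$, by (S1). But $s$ would express it as the exponential of a loop in the vector space $\Sk$, making it contractible. So $r\le\pi c_1$, and in particular $\mathcal V_r$ is open.

Suppose now that $r>\dist(A,\fS)$. By Lemma~\ref{lem:distance}, there is a nearest point $B\in\fS$ that commutes with $A$. Put $X_t=A+t(B-A)$. Then $e^{X_t}=Qe^{t(B-A)}\in\mathcal V_r$ for $t\in[0,1]$, and $X_t\in\cS$ for $t<1$. The set of $t\in[0,1)$ with $s(e^{X_t})=X_t$ contains $0$ and is closed in $[0,1)$. It is also open, because $\exp$ is injective near each such $X_t$. By continuity $s(e^B)=B$, which contradicts Lemma~\ref{lem:section}.
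\end{proof}

Thus the maximal nearby logarithm attains the largest possible radius in all these norms at once. That radius is the same in $\SO$ as in $\Sk$.

\subsection{A Global Reverse Lipschitz Inequality}

The derivative of $\nlog_A$ need not be bounded on $\Omega_A$, since $\cD_A$ may approach $\fS$. Nevertheless, the distance to the base point is controlled on the entire domain.

\begin{theorem}\label{thm:global}
Let $A\in\cS$ and $\lambda=\|A\|_2/\gamma(A)$. For every $X\in\cD_A$ and every unitarily invariant norm,
\[
\|e^X-e^A\|\le\|X-A\|\le34\,(1+\lambda)\,\|e^X-e^A\| .
\]
\end{theorem}
\begin{proof}
The first inequality is \eqref{eq:contraction}. For the second, put $\gamma=\gamma(A)$, $Y=\log(Q^\T e^X)$ and $\eta=\|Y\|_2$. Comparing singular values gives
\begin{equation}\label{eq:chord}
\|e^X-e^A\|\le\|Y\|\le\frac\pi2\|e^X-e^A\| .
\end{equation}

\emph{Step 1: the spectral norm.} We show that
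\begin{equation}\label{eq:spectral}
\|X-A\|_2\le(6\lambda+5)\,\eta .
\end{equation}
If $\eta>\gamma/2$, Proposition~\ref{prop:geodesic}(ii) gives $\|X\|_2\le\|A\|_2+\eta$. Hence $\|X-A\|_2\le2\|A\|_2+\eta\le(4\lambda+1)\eta$.

If $\eta\le\gamma/2$, the path $X(t)=\nlog_A(Qe^{tY})$ is defined on $[0,1]$ by Proposition~\ref{prop:geodesic}(i). By \eqref{eq:along}, it satisfies $\gamma(X(t))\ge\gamma(1-t/2)$ and $\|X(t)\|_2\le\|A\|_2+\gamma/2$. Apply Theorem~\ref{thm:inverse} to $\dot X(t)=\cL_{X(t)}^{-1}Y$, and use $1\le\pi/\gamma$:
\begin{align*}
\|X-A\|_2&\le\eta\int_0^1\Big[\Big(\frac\pi{\gamma(2-t)}+\frac\pi\gamma\Big)\Big(\|A\|_2+\frac\gamma2\Big)+2\Big]dt\\
&=\eta\big[\pi(1+\ln2)(\lambda+\tfrac12)+2\big]\le(6\lambda+5)\eta .
\end{align*}

\emph{Step 2: reduction to a conjugate of $A$.} The distance to the orbit $\{PAP^\T:P\in\SO\}$ is admissible. By Proposition~\ref{prop:geodesic}(ii), there is therefore $X_1=PAP^\T$ with $\|X-X_1\|\le\|Y\|$. Put
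\[
C=AP-PA,\qquad D=(e^{\ad_A/2}-e^{-\ad_A/2})P=\sinc(H_A)\,C .
\]
Unitary invariance gives $\|C\|=\|X_1-A\|$, and likewise for the spectral norm. It also gives $\|D\|=\|e^{X_1}-e^A\|$. By \eqref{eq:contraction}, \eqref{eq:chord}, \eqref{eq:c1} and \eqref{eq:spectral},
\begin{equation}\label{eq:CD}
\|D\|\le2\|Y\|,\qquad
c_1\|C\|_2\le\|X_1-X\|+c_1\|X-A\|_2\le(6\lambda+6)\|Y\| .
\end{equation}

\emph{Step 3: the commutator estimate.} Take $N=\lceil\pi/(2\gamma)\rceil\le3\pi/(2\gamma)$, with $\beta\le\gamma$ and $\tau$ as in Section~\ref{sec:derivative}. For the even function $\rho=1-\tau\sinc$, we have
\[
C=\tau(H_A)D+\rho(H_A)C .
\]
By \eqref{eq:tau}, $\rho(u)=0$ unless $u=\pi l+v$ with $l\ne0$ and $|v|<\beta$. In that case $\rho(u)=N\cot(Nv)\sin v\in[0,1]$, with value $1$ at $v=0$.

The matrix $C$ need not be skew-symmetric, so we consider $H_A$ on all matrices. By the definition of $\gamma$, the function $\rho$ vanishes at all its eigenvalues except possibly the additional ones $\pm\theta_i$. Call $i$ \emph{exceptional} if $|\theta_i-\pi l_i|<\beta$ for some integer $l_i\ne0$.

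Suppose two exceptional indices $i\ne j$ had $l_i\equiv l_j\pmod2$. For one choice of sign, $l_i\pm l_j$ would be a nonzero even integer, and $|\theta_i\pm\theta_j-\pi(l_i\pm l_j)|<2\gamma$. This contradicts \eqref{eq:gap}. So there are at most two exceptional indices.

In a Schur basis of $A$, the matrix $\rho(H_A)C$ is therefore a sum of at most two terms. Each is supported on one diagonal block, where it equals
\[
\tfrac12\rho(\theta_i)\big(C_{[i,i]}+JC_{[i,i]}J\big)
\]
and $C_{[i,i]}$ is the corresponding $2\times2$ block of $C$. Each term has rank at most two and spectral norm at most $\|C\|_2$. By \eqref{eq:c1}, $\|\rho(H_A)C\|\le2c_1\|C\|_2$. Proposition~\ref{prop:multiplier} and \eqref{eq:CD} now give
\begin{align*}
\|X-A\|&\le\|X-X_1\|+\|C\|\le\|Y\|+\Big(\frac{3\pi}2\lambda+2\Big)\|D\|+2c_1\|C\|_2\\
&\le\big((3\pi+12)\lambda+17\big)\|Y\| .
\end{align*}
Since $\frac\pi2(3\pi+12)<34$ and $\frac{17\pi}2<34$, the theorem follows from \eqref{eq:chord}.
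\end{proof}

Letting $X\to A$ shows that any constant valid in this inequality is at least the operator norm of $\cL_A^{-1}$. For the examples in Theorem~\ref{thm:inverse}, in the spectral norm, that is at least $\frac\pi2\lambda(1-2\pi/\|A\|_2)$. The linear dependence on $\lambda$ is therefore necessary.

\section{Conclusion}

For $n\ge3$ and every base point outside the tangent conjugate locus, the nearby logarithm of \cite{DAGH} extends to almost all of $\SO$. The extension is given in closed form and is maximal (Theorem~\ref{thm:max} and Proposition~\ref{prop:formula}). In every unitarily invariant norm, its domain contains the largest geodesic ball on which a continuous logarithm through the base point can exist (Theorem~\ref{thm:radius}). Its sensitivity at the base point is bounded in terms of the ratio $\|A\|_2/\gamma(A)$, independently of the dimension (Theorems~\ref{thm:inverse} and~\ref{thm:global}). The best constant in the global inequality, and a floating-point analysis of the closed form, are left open.

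\end{document}
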